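# Smooth Fictitious Self-Play in Lipschitz Markov Games: A Short Proof of the Nash Neighborhood Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth fictitious self-play (FSP) is an entropy-regularized policy optimization method for zero-sum Markov games. Its main guarantee states that, in Lipschitz games, the average equilibrium gap of the iterates is at most $\widetilde O(1/T)$ plus a regularization bias. We give a half-page proof of this guarantee with the original constants. The proof shows more: at the prescribed level of regularization, the bias alone bounds the gap of every policy pair. It uses the Bellman equation and the Lipschitz condition at the midpoint of two policies. The original statement needs two provisos. Each player must have at least two actions, and the norm on transition operators must be compatible with the equilibrium state distribution. We show by counterexample that the statement is false if either proviso is omitted.

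## 1 Introduction

Policy optimization in a zero-sum Markov game is hard to analyze for two reasons. Each player's objective moves as the opponent learns, and the joint objective is neither convex nor concave. The paper *Policy Optimization in Zero-Sum Markov Games: Fictitious Self-Play Provably Attains Nash Equilibria*, cited below as [FSP], meets these difficulties by bounding each player's influence on the game and choosing an entropy regularizer that dominates this influence. Its main result, Theorem 4.5, places the iterates of smooth FSP in a neighborhood of a Nash equilibrium at the rate $\widetilde O(1/T)$.

As outlined in the main text of [FSP], the proof combines a bound on the regularization bias, Lipschitz continuity of marginalized $Q$-functions, one-point strong monotonicity, and infinite-dimensional mirror descent with primal and dual errors.

We show that none of these steps is needed. The Lipschitz condition is written in terms of a KL-divergence, which is unbounded, so it appears to say little about policies far from the equilibrium. However, the midpoint between any policy and the equilibrium policy has divergence at most $\log 2$, and rewards and transitions are affine in each player's policy. Hence the condition bounds the effect of all deviations uniformly. The resulting bound is smaller than the bias term of the theorem.

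**Contribution.** First, we prove the inequality of Theorem 4.5 of [FSP] for every $T$, with the same constants and the same regularization threshold, and without analyzing the algorithm. As a consequence, the inequality does not certify any progress of the iterates. Second, we identify two provisos that the statement needs. In particular, it is false as printed, with the Lebesgue $L_1$ operator norm and no further condition. For that norm, we prove it when the concentrability coefficient also controls the density of the equilibrium state distribution. For the supremum norm, or the $L_1$-norm of that distribution, no density condition is needed.

**Related Work.** The closest work is [FSP], and we know of no other proof of its theorem. The notion of influence comes from Dimitrakakis et al. (2017) and Radanovic et al. (2019). The latter measure it in the supremum operator norm and use it to bound changes in stationary distributions. Our proof is a perturbation bound of the same kind, and both of its ingredients are standard. Identity (A.1) is the performance difference lemma (Kakade & Langford, 2002), in the stationary form used by Liu et al. (2019). The $\log 2$ bound at a midpoint is familiar from the Jensen–Shannon divergence (Lin, 1991). We derive both where they are used. What we add is the observation that they imply the theorem.

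Other finite-time analyses for zero-sum Markov games (Daskalakis et al., 2020; Cen et al., 2021; Qiu et al., 2021; Zeng et al., 2022; Chen et al., 2023) concern different algorithms and assumptions. Our first counterexample is related in spirit to the failure of the Minty condition found by Daskalakis et al. (2020).

## 2 Background

In this section, we fix the setting, which is that of [FSP].

**Zero-Sum Markov Games.** A game consists of a compact state space $\mathcal S\subset\mathbb R^d$, finite action spaces $\mathcal A^1,\mathcal A^2$, a transition kernel $\mathcal P$, a reward $r$ with values in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. Player 1 receives $r_1=r$ and Player 2 receives $r_2=-r$. The opponent of Player $i$ is Player $-i$.

For a pair $\pi=[\pi^1;\pi^2]$ of stationary policies, let $r^\pi(s)$ be the expected reward at $s$, and let $(\mathcal P^\pi h)(s)$ be the expected value of $h$ at the next state. Both are affine in each player's policy. The value function $V^\pi=\sum_{t\ge0}\gamma^t(\mathcal P^\pi)^t r^\pi$ satisfies
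$$V^\pi=r^\pi+\gamma\,\mathcal P^\pi V^\pi,\qquad \|V^\pi\|_\infty\le 1/(1-\gamma).\tag{2.1}$$

Fix a Nash equilibrium $\pi_*=[\pi^1_*;\pi^2_*]$ with stationary state distribution $\nu^*$, and set
$$\mathcal J(\pi)=\mathbb E_{\nu^*}[V^\pi],\qquad \mathrm{Gap}(\pi)=\mathcal J(\pi^1_*,\pi^2)-\mathcal J(\pi^1,\pi^2_*).$$

**Regularized Markov Games.** Given $\lambda_i\ge0$, let $V^\pi_{(i)}$ be the discounted value of the reward $r_i-\lambda_i\log\pi^i(a^i\,|\,s)$. The marginalized $Q$-function is
$$\widetilde Q^\pi_{(i)}(s,a^i)=\mathbb E\big[r_i(s,a^i,a^{-i})+\gamma V^\pi_{(i)}(s')\big],$$
where $a^{-i}\sim\pi^{-i}(\cdot\,|\,s)$ and $s'$ is the next state. These two functions are bounded in absolute value by
$$V^{\max}_{(i)}=\frac{1+\lambda_i\log|\mathcal A^i|}{1-\gamma},\qquad Q^{\max}_{(i)}=1+\gamma V^{\max}_{(i)},\tag{2.2}$$
respectively. Both constants are at least $1/(1-\gamma)$.

## 3 Smooth Fictitious Self-Play

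In this section, we recall Algorithm 1 of [FSP]. Its details matter only for the counterexamples.

At iteration $t$, Player $i$ holds an energy function $\mathcal E_{t,(i)}$ and plays $\pi^i_t(\cdot\,|\,s)\propto\exp\{\mathcal E_{t,(i)}(s,\cdot)\}$. Initially $\mathcal E_{0,(i)}=0$. The player obtains an estimator $\widehat Q_{t,(i)}$ of $\widetilde Q^{\pi_t}_{(i)}$, bounded by $Q^{\max}_{(i)}$. The estimated and ideal targets are
$$\widehat{\mathcal E}_{t+1,(i)}=\alpha'_{t,(i)}\mathcal E_{t,(i)}+\alpha_{t,(i)}\widehat Q_{t,(i)},\qquad \overline{\mathcal E}_{t+1,(i)}=\alpha'_{t,(i)}\mathcal E_{t,(i)}+\alpha_{t,(i)}\widetilde Q^{\pi_t}_{(i)}.$$
The next energy $\mathcal E_{t+1,(i)}$ is a least-squares fit to $\widehat{\mathcal E}_{t+1,(i)}$ under the stationary state-action distribution of $\pi_t$, within a parameterized class bounded by $\mathcal E^{\max}_{(i)}$. With $M_i$ as in (4.6) below and $m=\min_i\{\lambda_i-M_i\}$, the parameters are
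$$\alpha_{t,(i)}=\frac1{(t+1)m},\qquad \alpha'_{t,(i)}=1-\lambda_i\alpha_{t,(i)},\qquad \mathcal E^{\max}_{(i)}=\frac{Q^{\max}_{(i)}}{\lambda_i-M_i}.\tag{3.1}$$

## 4 Main Results

In this section, we state the guarantee and then show that its two provisos cannot be dropped.

### 4.1 The Nash Neighborhood Bound

The following are Assumptions 4.2–4.4 of [FSP].

**Assumption 4.1** (Concentrability Coefficient). Start from any $s_0=s$ and $a^i_0=a^i$, and draw all other actions from $[\pi^i_t;\pi^{-i}_*]$ for any iterate $\pi^i_t$. Then the measure $\rho=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(s_{k+1})$ satisfies $\mathbb E_{\nu^*}[|\mathrm d\rho/\mathrm d\nu^*|^2]^{1/2}\le\zeta$.

**Assumption 4.2** (Lipschitz Game). There are $\iota_1,\iota_2>0$ such that, for every $i$, every policy pair and every state $s$,
$$\big\|\mathcal P^{\pi^i,\pi^{-i}_*}-\mathcal P^{\pi^i,\pi^{-i}}\big\|_{\rm op}\le\iota_i\cdot\mathbb E_{\nu^*}\big[\mathrm{KL}(\pi^{-i}_*\,\|\,\pi^{-i})\big]^{1/2},\tag{4.1}$$
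$$\big|r^{\pi^i,\pi^{-i}_*}(s)-r^{\pi^i,\pi^{-i}}(s)\big|\le\iota_i\cdot\mathrm{KL}\big(\pi^{-i}_*(\cdot\,|\,s)\,\|\,\pi^{-i}(\cdot\,|\,s)\big)^{1/2}.\tag{4.2}$$

**Assumption 4.3** (Estimation Error). There are $\epsilon_t,\epsilon'_t>0$ such that, for every $i$ and $0\le t<T$,
$$\mathbb E_{\nu^*}\big[\|\mathcal E_{t+1,(i)}(s,\cdot)-\widehat{\mathcal E}_{t+1,(i)}(s,\cdot)\|_\infty^2\big]\le\epsilon_t,\tag{4.3}$$
$$\Big|\mathbb E_{\nu^*}\big[\big\langle\mathcal E_{t+1,(i)}(s,\cdot)-\overline{\mathcal E}_{t+1,(i)}(s,\cdot),\ \pi^i_*(\cdot\,|\,s)-\pi^i_t(\cdot\,|\,s)\big\rangle\big]\Big|\le\epsilon'_t.\tag{4.4}$$
The total error is $\sigma=\sum_{t<T}(t+1)(\epsilon_t+\epsilon'_t)$.

Performance is measured under $\nu^*$, so the norm in (4.1) has to be related to $\nu^*$. Let $\kappa\ge1$ be a constant such that
$$\big|\mathbb E_{\nu^*}[\mathcal Oh]\big|\le\kappa\cdot\|\mathcal O\|_{\rm op}\cdot\|h\|_\infty\tag{4.5}$$
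for every difference $\mathcal O$ of transition operators and every bounded measurable $h$. There are two cases of interest.

(I) If the operator norm is induced by the supremum norm, as in Radanovic et al. (2019), or by the norm of $L_1(\nu^*)$, then $\kappa=1$.

(II) If it is induced by the Lebesgue norm of $L_1(\mathcal S)$, as in [FSP], and $\nu^*$ has a bounded density $f$, then we can take $\kappa=\mathrm{vol}(\mathcal S)\|f\|_\infty$. Indeed, $|\mathbb E_{\nu^*}[\mathcal Oh]|\le\|f\|_\infty\|\mathcal Oh\|_{L_1(\mathcal S)}$ and $\|h\|_{L_1(\mathcal S)}\le\mathrm{vol}(\mathcal S)\|h\|_\infty$.

**Theorem 4.4** (Nash Neighborhood Bound). Let Assumptions 4.1–4.3 hold, with $|\mathcal A^1|,|\mathcal A^2|\ge2$ and $\kappa\le1+\zeta$. Let $\lambda_i\ge2M_i$, where
$$M_i=\Big[2+\sum_{j\in\{1,2\}}\frac{V^{\max}_{(j)}+\zeta\, Q^{\max}_{(j)}}{1-\gamma}\Big]\cdot\iota_i.\tag{4.6}$$
Then every policy pair $\pi$ satisfies
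$$\mathrm{Gap}(\pi)\le\frac{2\kappa(\iota_1+\iota_2)}{(1-\gamma)^2}\le\sum_{i}\lambda_i\log|\mathcal A^i|.\tag{4.7}$$
In particular, for every $T\ge1$, the iterates of smooth FSP satisfy
$$\frac1T\sum_{t=0}^{T-1}\mathrm{Gap}(\pi_t)\le\frac{\sum_i\big[2+2\lambda_i^2/(\lambda_i-M_i)^2\big](Q^{\max}_{(i)})^2}{(1-\gamma)m}\cdot\frac{\log T}{T}+\frac{2\sigma m}{(1-\gamma)T}+\sum_i\lambda_i\log|\mathcal A^i|.\tag{4.8}$$

*Proof.* The complete argument is in Appendix A. $\square$

Inequality (4.8) is inequality (4.16) of [FSP]. The condition $\kappa\le1+\zeta$ is automatic in case (I). In case (II), it asks that $1+\zeta$ bound the density of $\nu^*$ relative to the uniform distribution on $\mathcal S$. Of the three assumptions, the proof uses only Assumption 4.2. The other two serve to define $\zeta$ and $\sigma$.

The original statement already hints at (4.7). At $T=1$ and with vanishing errors, (4.8) says that the initial uniform pair lies in the neighborhood before any update is made.

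**Remark 4.5** (Duality Gap). Appendix A also gives
$$\sup_\pi\mathcal J(\pi)-\inf_\pi\mathcal J(\pi)\le 4\kappa(\iota_1+\iota_2)/(1-\gamma)^2.$$
In case (I), this is at most $\sum_i\lambda_i\log|\mathcal A^i|$. Thus (4.8) also holds there for the duality gap (4.18) of [FSP], without the stronger assumptions made in that paper. We do not treat the individual regret bound or the variant with rescaled $M_i$ discussed after its Theorem 4.5.

### 4.2 Necessity of the Two Provisos

**Proposition 4.6** (Counterexamples). Let the operator norm be the Lebesgue $L_1$ operator norm.

(a) For every $\lambda\in(0,1/20]$, there is a game with three actions per player, $\gamma=\sqrt3/2$ and $\zeta=3$, and a run of smooth FSP with $\lambda_1=\lambda_2=\lambda$ and $\sigma\le8$, such that all hypotheses of Theorem 4.4 hold except $\kappa\le1+\zeta$, and $\mathrm{Gap}(\pi_t)>1/7$ for all $t$.

(b) There is a game and a run of smooth FSP such that all hypotheses of Theorem 4.4 hold except $|\mathcal A^1|\ge2$, and (4.8) fails for all large $T$.

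*Proof.* Both constructions are in Appendix B. $\square$

In (a), the right-hand side of (4.8) tends to $2\lambda\log3<1/7$, so (4.8) fails for all large $T$. Since $\lambda$ can be arbitrarily small, multiplying the bound by a function of $\gamma$, $\zeta$ and $|\mathcal A^i|$ does not repair it. The construction also has $\kappa\iota_i\le5$, with $\kappa\to\infty$ as $\lambda\to0$. Hence the first inequality in (4.7), which holds for every finite $\kappa$, has the optimal order in $\kappa$.

## References

[FSP] *Policy Optimization in Zero-Sum Markov Games: Fictitious Self-Play Provably Attains Nash Equilibria.* Manuscript.

S. Cen, Y. Wei, and Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. *NeurIPS*, 2021.

Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, and A. Wierman. A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. *NeurIPS*, 2023.

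C. Daskalakis, D. J. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.

C. Dimitrakakis, D. C. Parkes, G. Radanovic, and P. Tylkin. Multi-view decision processes: The helper-AI problem. *NeurIPS*, 2017.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

J. Lin. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37(1), 1991.

B. Liu, Q. Cai, Z. Yang, and Z. Wang. Neural proximal/trust region policy optimization attains globally optimal policy. *NeurIPS*, 2019.

S. Qiu, X. Wei, J. Ye, Z. Wang, and Z. Yang. Provably efficient fictitious play policy optimization for zero-sum Markov games with structured transitions. *ICML*, 2021.

G. Radanovic, R. Devidze, D. C. Parkes, and A. Singla. Learning to collaborate in Markov decision processes. *ICML*, 2019.

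S. Zeng, T. Doan, and J. Romberg. Regularized gradient descent ascent for two-player zero-sum Markov games. *NeurIPS*, 2022.

## A Proof of Theorem 4.4

Fix a policy pair $\pi$. For any policy pair $\mu$, define
$$F(\mu)=\mathbb E_{\nu^*}\big[r^\mu+\gamma\,\mathcal P^\mu V^\pi\big].$$
By (2.1), $F(\pi)=\mathcal J(\pi)$. Since $\nu^*$ is stationary under $\pi_*$, we have $\mathbb E_{\nu^*}[r^{\pi_*}]=(1-\gamma)\mathcal J(\pi_*)$ and $\mathbb E_{\nu^*}[\mathcal P^{\pi_*}V^\pi]=\mathcal J(\pi)$. Therefore
$$F(\pi)-F(\pi_*)=(1-\gamma)\big[\mathcal J(\pi)-\mathcal J(\pi_*)\big].\tag{A.1}$$

The midpoint $\bar\mu^{-i}=(\mu^{-i}+\pi^{-i}_*)/2$ is at least $\pi^{-i}_*/2$, so $\mathrm{KL}(\pi^{-i}_*\,\|\,\bar\mu^{-i})\le\log2<1$ at every state. As $F$ is affine in each player's policy, (4.1), (4.2) and (4.5) give
$$\begin{aligned}\big|F(\mu^i,\mu^{-i})-F(\mu^i,\pi^{-i}_*)\big|&=2\,\big|F(\mu^i,\bar\mu^{-i})-F(\mu^i,\pi^{-i}_*)\big|\\&\le2\iota_i\Big(1+\frac{\gamma\kappa}{1-\gamma}\Big)\le\frac{2\kappa\iota_i}{1-\gamma}.\end{aligned}\tag{A.2}$$

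If $\pi^i=\pi^i_*$, then (A.1) and (A.2) with $\mu=\pi$ yield $|\mathcal J(\pi)-\mathcal J(\pi_*)|\le2\kappa\iota_i/(1-\gamma)^2$. Applying this to $[\pi^1_*;\pi^2]$ and to $[\pi^1;\pi^2_*]$ proves the first inequality in (4.7).

Both constants in (2.2) are at least $1/(1-\gamma)$, and $\log|\mathcal A^i|\ge\log2>1/2$. Hence
$$\frac{2(1+\zeta)\,\iota_i}{(1-\gamma)^2}\le M_i\le\frac{\lambda_i}2\le\lambda_i\log|\mathcal A^i|.\tag{A.3}$$
Since $\kappa\le1+\zeta$, this proves the second inequality in (4.7). Averaging (4.7) over the iterates proves (4.8), whose other two terms are nonnegative. $\square$

*Proof of Remark 4.5.* For arbitrary $\pi$, apply (A.2) to both steps of $[\pi^1;\pi^2]\to[\pi^1;\pi^2_*]\to[\pi^1_*;\pi^2_*]$. By (A.1), $|\mathcal J(\pi)-\mathcal J(\pi_*)|\le2\kappa(\iota_1+\iota_2)/(1-\gamma)^2$, which gives the displayed bound. The density in Assumption 4.1 has mean one, so $\zeta\ge1$. In case (I) we thus have $4\kappa\le2(1+\zeta)$, and (A.3) applies. $\square$

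## B Proof of Proposition 4.6

In both examples, the equilibrium policies always play action $0$. If a policy leaves action $0$ with probability $p$ at some state, then its divergence there is
$$\mathrm{KL}=-\log(1-p)\ge p^2.\tag{B.1}$$
In both runs, the left-hand sides of (4.3) and (4.4) will vanish. We may then take $\epsilon_t=\epsilon'_t=2^{-t}$, which gives $\sigma\le8$.

### B.1 Proof of (a)

**The Game.** Let $\gamma=\sqrt3/2$, $\delta=\lambda/10^4$ and $\mathcal A^1=\mathcal A^2=\{0,1,2\}$. Write $u=\mathbb 1\{a^1\ne0\}$ and $w=\mathbb 1\{a^2\ne0\}$. The state space is a union of seven disjoint closed intervals $X,R_\pm,Y_\pm,Z_\pm$. The reward is $\pm1$ on $Z_\pm$ and zero elsewhere, whatever the actions. The next state is uniform on an interval chosen as follows.

| Interval | Length | Next interval | Mass under $\nu^*$ |
|---|---|---|---|
| $X$ | $\delta$ | $R_\pm$ with probability $(1\pm(u-w))/2$ | $1/4$ |
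| $R_\pm$ | $1$ | $Y_\pm$ (same sign) | $1/8$ each |
| $Y_+$ | $\delta$ | $Z_\pm$ with probability $(1\pm w)/2$ | $1/8$ |
| $Y_-$ | $\delta$ | $Z_\pm$ with probability $(1\mp u)/2$ | $1/8$ |
| $Z_\pm$ | $1$ | $X$ | $1/8$ each |

If $u\equiv0$, every reward after time zero has nonnegative mean. If $w\equiv0$, every such reward has nonpositive mean. Thus $V^{\pi^1,\pi^2_*}\le r\le V^{\pi^1_*,\pi^2}$ pointwise for all policies, and $\pi_*$ is a Nash equilibrium. Its stationary distribution is uniform on each interval, with the listed masses.

**The Assumptions on the Game.** Under any policies, the law of $s_{k+1}$ is uniform on each interval. Hence $\mathrm d\rho/\mathrm d\nu^*\le8$. This density has mean one, so its second moment is at most $8$, and $\zeta=3$ is valid.

The left-hand side of (4.2) is zero. For (4.1), let $\mathcal O$ be the operator difference there and let $p(s)=1-\pi^{-i}(0\,|\,s)$. The function $\mathcal Oh$ vanishes outside the three short intervals. On them, the probabilities of two unit intervals change by at most $p(s)/2$, so $|\mathcal Oh(s)|\le p(s)\|h\|_{L_1(\mathcal S)}/2$. The density of $\nu^*$ on the short intervals is at least $1/(8\delta)$, and therefore
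$$\|\mathcal O\|_{\rm op}\le4\delta\,\mathbb E_{\nu^*}[p]\le4\delta\,\mathbb E_{\nu^*}[p^2]^{1/2}.$$
By (B.1), Assumption 4.2 holds with $\iota_i=4\delta$.

Since $1/(1-\gamma)<8$ and $\lambda\log3<1$, the constants in (2.2) are at most $16$. Thus
$$M_i\le(2+2\cdot64\cdot8)\cdot4\delta=4104\,\delta<\lambda/2.$$
The constant of case (II) is $\kappa=(4+3\delta)/(4\delta)$, so $\kappa\iota_i\le5$.

**The Run.** Take $\widehat Q_{t,(i)}=0$ throughout. This estimator is uninformative, but we check that it meets Assumption 4.3, which is the theorem's only accuracy requirement. The zero energy fits each target exactly, so the left-hand side of (4.3) is zero and every iterate is the uniform pair $\pi_0$.

The left-hand side of (4.4) equals $\alpha_{t,(i)}|\mathbb E_{\nu^*}[A_i]|$, where
$$A_i(s)=\big\langle\widetilde Q^{\pi_0}_{(i)}(s,\cdot),\ \pi^i_*(\cdot\,|\,s)-\pi^i_0(\cdot\,|\,s)\big\rangle.$$
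The entropy of $\pi_0$ is constant in $s$, so regularization does not affect $A_i$. Under $\pi_0$, both $u$ and $w$ have mean $2/3$. The solution $V^{\pi_0}$ of (2.1) is then $0$ on $X$, $\pm1$ on $Z_\pm$, $\pm2\gamma/3$ on $Y_\pm$, and $\pm2\gamma^2/3=\pm1/2$ on $R_\pm$.

It follows that $A_1=-\gamma/3$ on $X$, $A_1=2\gamma/3$ on $Y_-$, and $A_1=0$ elsewhere. The same holds for $A_2$ with $Y_+$ in place of $Y_-$. Hence
$$\mathbb E_{\nu^*}[A_i]=-\frac14\cdot\frac\gamma3+\frac18\cdot\frac{2\gamma}3=0.$$

**The Gap.** Under $[\pi^1_*;\pi^2_0]$, all rewards after time zero have nonnegative mean, and the reward following a visit to $Y_+$ has mean $2/3$. Thus $V^{\pi^1_*,\pi^2_0}\ge r+(2\gamma/3)\mathbb 1_{Y_+}$, which gives $\mathcal J(\pi^1_*,\pi^2_0)\ge\gamma/12$. By symmetry, $\mathcal J(\pi^1_0,\pi^2_*)\le-\gamma/12$. Therefore $\mathrm{Gap}(\pi_t)\ge\gamma/6>1/7$ for all $t$. $\square$

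### B.2 Proof of (b)

Let $\mathcal S=[0,1]$, with every next state uniform. Let $\gamma=9/10$, $\mathcal A^1=\{0\}$, $\mathcal A^2=\{0,1\}$ and $r=a^2$. Then $\kappa=\zeta=1$. By (B.1), Assumption 4.2 holds with $\iota_1=1$ and any $\iota_2>0$. Neither $M_1$ nor $M_2$ depends on $\lambda_1$. Set $\lambda_2=1/2$, choose $\iota_2$ so small that $2M_2\le\lambda_2$, and set $\lambda_1=2M_1$. Since $M_1\ge2$, we have $m=\lambda_2-M_2\ge\lambda_2/2$.

Player 1 uses the zero estimator and, having one action, incurs no error. Player 2 uses exact evaluation and exact fitting. This respects the bound $\mathcal E^{\max}_{(2)}=Q^{\max}_{(2)}/m$. Indeed, the first update is $\widetilde Q^{\pi_0}_{(2)}/m$, and each later update is a convex combination of the current energy and $\widetilde Q^{\pi_t}_{(2)}/\lambda_2$.

We have $\widetilde Q^{\pi_t}_{(2)}(s,0)-\widetilde Q^{\pi_t}_{(2)}(s,1)=1$. By (3.1), the difference $D_t=\mathcal E_{t,(2)}(s,0)-\mathcal E_{t,(2)}(s,1)$ satisfies $D_{t+1}-2=\alpha'_{t,(2)}(D_t-2)$, so $D_t\to2$. Hence $\mathrm{Gap}(\pi_t)\to10/(1+e^2)>1$, whereas the right-hand side of (4.8) tends to $(\log2)/2$. $\square$
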